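# A Sharp Rank Threshold for the Basic SDP Relaxation of Sparse PCA, and the Limits of Its Randomized Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Zhou showed that the basic SDP relaxation of Sparse PCA, with $d$ features and sparsity $k$, can be rounded with loss $O(\log d)$ whenever the square roots of the diagonal entries of its solution sum to $O(\sqrt k)$. Low-rank solutions satisfy this assumption. We show where it breaks down in the spiked Wishart model, at sparsities small enough for the relaxation to estimate the spike consistently. Suppose there are $n$ samples and $d/n\to\gamma$. If the signal strength exceeds $\gamma+2\sqrt\gamma$, the optimal solution is unique and has rank one. Below this value, every optimal solution has rank $\Omega(d)$, and for non-flat spikes the assumption fails by a factor $\Omega(d^{1/4})$. When $n=d^{o(1)}$, it fails by a factor $d^{1/2-o(1)}$, which is essentially the largest possible. The sampling step of the algorithm then misses almost all of the spike, and its approximation ratio $k$ is tight up to a constant, even after polynomially many repetitions.

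*Key words:* Sparse PCA, Semidefinite programming, Rank, Phase transition, Randomized rounding

## 1 Introduction

Given a $d\times d$ positive semidefinite matrix $A$ and a positive integer $k$, Sparse Principal Component Analysis asks for a direction of largest variance that uses at most $k$ features:
$$\max\ x^\top Ax\quad\text{s.t. }\|x\|_2=1,\ \|x\|_0\le k.\tag{SPCA}$$
The problem is NP-hard. Its basic semidefinite programming (SDP) relaxation [8] is
$$\max\ \operatorname{tr}(AW)\quad\text{s.t. }\operatorname{tr}(W)=1,\ \|W\|_1\le k,\ W\succeq0,\tag{SPCA-SDP}$$
where $\|W\|_1:=\sum_{i,j}|W_{ij}|$.

Del Pia and Zhou [9] round a solution $W$ of (SPCA-SDP) by sampling a support. They set $\mathrm{SSR}(W):=\sum_i\sqrt{W_{ii}}$ and keep each index $i$ independently with probability
$$p_i:=\min\Big\{1,\ \frac{2k\sqrt{W_{ii}}}{3\,\mathrm{SSR}(W)}+\frac{kA_{ii}}{12\operatorname{tr}(A)}\Big\}.\tag{1}$$
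The best of $\Omega(d/k)$ samples is a $k$-approximation with good probability. If $k$ is at least a suitable multiple of $\log d$, a single sample has expected ratio $O\big((1+\mathrm{SSR}(W)^2/k)\log d\big)$. This is $O(\log d)$ under the assumption
$$\mathrm{SSR}(W)=O(\sqrt k).\tag{2}$$
They prove that $\mathrm{SSR}(W)^2\le k\operatorname{rank}(W)$, give classes of inputs with a rank-one optimum, and observe (2) on most of their benchmarks.

They also study a covariance model in which the optimal solution is close to a sparse rank-one matrix, and they remark that their estimates do not yield (2) there. One might expect a finer analysis to supply it. We prove that no such analysis exists, even for Gaussian samples with no adversary.

**Our contributions.** We take $A$ to be the sample covariance of $n$ draws from $\mathcal N(0,I+\beta vv^\top)$, where $v$ is $k$-sparse and $k$ is well below $\sqrt n$. In this range every optimal solution converges to $vv^\top$ in Frobenius norm.

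*A Sharp Threshold for the Rank.* Let $d/n\to\gamma$. As $\beta$ decreases through $\gamma+2\sqrt\gamma$, the rank of the optimal solution jumps from $1$ to $\Omega(d)$ (Theorem 1). A low-rank optimum therefore needs a number of samples linear in $d$, although about $k^2\log d$ samples suffice for estimation. Below the threshold, if $\|v\|_1^2/k$ is bounded away from $1$, then $\mathrm{SSR}^2/k$ has order $\sqrt d$, up to a factor $\sqrt{\log d}$.

*Lower Bounds for Randomized Rounding.* For such spikes and $d\ge n^3$, we show that $\mathrm{SSR}^2/k$ equals $d/(\beta\sqrt n)$ up to logarithmic factors (Theorem 6). The worst-case estimate $\mathrm{SSR}^2\le d$ is thus nearly attained by typical instances of the model. We deduce that the ratio $k$ for the sampling rule (1) is tight on these instances (Theorem 7). The algorithm of [9] also builds a deterministic candidate, which succeeds in this model given enough samples. Our bound shows that sampling alone cannot replace it.

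**Organization of this paper.** Section 2 reviews earlier work. Section 3 establishes the threshold. Section 4 treats high dimension and the consequences for rounding. The longer proofs are in Appendices A and B.

**Notation.** **Vectors and matrices:** We write $[d]:=\{1,\dots,d\}$ and $\langle M,N\rangle:=\operatorname{tr}(M^\top N)$. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_4,\|\cdot\|_\infty$ are entrywise norms. The submatrix with rows $I$ and columns $J$ is $M_{I,J}$. The $i$-th largest eigenvalue is $\lambda_i(M)$.

**Approximation and asymptotics:** The optimal value of (SPCA-SDP) is $\mathrm{OPT}$. A feasible $W$ is *$\epsilon$-approximate* if $\langle A,W\rangle\ge\mathrm{OPT}-\epsilon$. Limits are taken as $d\to\infty$, inequalities are claimed for large $d$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants. They may change between lines and may depend on parameters declared to be fixed.

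## 2 Related work

We start with the rank of the relaxation. Amini and Wainwright [1] studied the variant in which the constraint $\|W\|_1\le k$ is replaced by a penalty. For flat spikes, whose nonzero entries are $\pm1/\sqrt k$, they obtained a rank-one solution when $k=O(\log d)$ and $n\ge Ck^2\log d$. Lei and Vu [12] gave general conditions under which the penalized solution vanishes outside the true support. These results choose the penalty above the noise level. In (SPCA-SDP) the corresponding multiplier is determined by the data, and Lemma 2 shows that it never exceeds that level.

The closest lower bound is due to Krauthgamer, Nadler and Vilenchik [11]. They proved that the solution of (SPCA-SDP) is not of rank one for flat spikes when $\gamma>20$, $\beta\le\sqrt{d/n}$ and $2d/\sqrt n\le k=o(d/\log^2d)$. They use a constant-factor gap between $\mathrm{OPT}$ and the best rank-one value. No such gap exists at our sparsities, where $vv^\top$ is $o(1)$-approximate. We are not aware of an earlier lower bound on the rank or on $\mathrm{SSR}$ in this range.

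For other random semidefinite programs, Bhardwaj and Narayanan [4] proved polynomial rank lower bounds for the Max-Cut relaxation on dense random graphs. The preprint [15] studies optimal ranks over correlation matrices. Worst-case approximability of (SPCA) is studied in [7].

Several of our tools come from earlier work. The consistency estimate in Lemma 2 is standard [18, 9]. Proposition 3 uses a rank-one dual matrix and an eigenvalue count, as does the resolvent certificate in [9]. Our treatment of the off-diagonal block follows the primal–dual witness method of [1, 12]. Test matrices built from the sample covariance appear in [11], and thresholded covariances are analyzed in [10]. Lemma 8 combines Grothendieck's inequality with Maurey's empirical method. Spectral bounds for geometric graphs similar to Lemma 10 were obtained in [13] by the trace method.

## 3 A sharp threshold for the rank

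We use the following model throughout. Up to scaling, it is a special case of [9, Model 1] with no perturbation.

**Model 1.** Fix $L\ge1$. Let $v\in\mathbb R^d$ be a $k$-sparse unit vector with $\|v\|_\infty\le L/\sqrt k$, and let $\Sigma:=I+\beta vv^\top$. The input is $A=X^\top X$, where the $n$ rows of $\sqrt n\,X$ are i.i.d. $\mathcal N(0,\Sigma)$. We fix a set $S\supseteq\operatorname{Supp}(v)$ of size $k$ and put $T:=[d]\setminus S$.

For fixed $\alpha\in(0,1)$, we say that $v$ has *slack* $\alpha$ if $\|v\|_1^2\le(1-\alpha)k$. This holds whenever $v$ is $(1-\alpha)k$-sparse. It also holds with $\alpha=1/10$ if $v$ has $k/2$ entries of one magnitude and $k/2$ entries of twice that magnitude.

**Assumption 1.** The numbers $\beta,\gamma>0$ are fixed, $d/n\to\gamma$, $\log d=o(k)$, and $k\log d=o(\sqrt d)$.

**Theorem 1.** *In Model 1 under Assumption 1, the following hold w.h.p.*

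1. *If $\beta>\gamma+2\sqrt\gamma$, then (SPCA-SDP) has a unique optimal solution $W$. It has rank one, and so $\mathrm{SSR}(W)\le\sqrt k$.*
2. *If $\beta<\gamma+2\sqrt\gamma$, then every optimal solution has rank at least $cd$.*
3. *If $\beta<\gamma+2\sqrt\gamma$ and $v$ has slack $\alpha$, then every $(ck/\sqrt d)$-approximate solution $W$ satisfies*
$$\operatorname{rank}(W)\ge cd,\qquad c\sqrt d\le\frac{\mathrm{SSR}(W)^2}{k}\le C\sqrt{d\log d}.$$

**Remark.** The threshold is strictly above the value $\sqrt\gamma$ at which an eigenvalue of $A$ separates from the bulk [3]. Part 2 includes the flat spikes of [1, 11]. The tolerance in part 3 is optimal up to a factor $O(\sqrt{\log d})$, because $vv^\top$ is $O(k\sqrt{\log d/n})$-approximate. Part 3 also excludes exponential decay of the eigenvalues of $W$ at a fixed rate, since that would give $\mathrm{SSR}^2=O(k\log d)$ by [9, Proposition 5].

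The proof rests on the observation that the spike does not use the whole budget $\|W\|_1\le k$. Below the threshold, the relaxation spends the rest on the noise block $W_{T,T}$. That block has vanishing trace, but it can contribute to the objective efficiently only if it is spread out and has high rank.

### 3.1 The dual multipliers

Put $E:=A-\Sigma$ and $\eta:=C_0\sqrt{\log d/n}$, where $C_0\ge4$ is a sufficiently large absolute constant. Lemma 2 and Proposition 4 below will also be used in Section 4. They require only
$$2\le k\le n,\qquad \beta\le k/L^2,\qquad k\eta=o(\min\{1,\beta\}).\tag{3}$$
Let $\mathcal E$ be the event that

- $\|E\|_\infty\le\eta$;
- $|(Av)_j|\le\eta\sqrt{1+\beta}$ for every $j\in T$;
- no vector in $\{\pm1\}^S$ is an eigenvector of $A_{S,S}$.

Under (3), this event holds w.h.p. The first item follows from Bernstein's inequality, since $\Sigma_{ii}\le2$. For the second, condition on the columns of $X$ indexed by $S$. Then $(Av)_j$ is centered Gaussian with variance $v^\top Av/n$, which is at most $2(1+\beta)/n$ w.h.p. The third holds almost surely because $A_{S,S}$ has a density.

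Since $I/d$ is strictly feasible, the dual of (SPCA-SDP) has an optimal solution. We fix one. It consists of $\lambda\in\mathbb R$, $\mu\ge0$ and a symmetric matrix $Z$ with
$$\lambda I-A+Z\succeq0,\qquad\|Z\|_\infty\le\mu,\qquad\mathrm{OPT}=\lambda+\mu k.$$
Define
$$\Phi(W):=\lambda\operatorname{tr}(W)+\mu\|W\|_1-\langle A,W\rangle.$$
We also apply $\Phi$ to principal blocks, padding them with zeros. Dual feasibility gives $\Phi(W)\ge0$ for all $W\succeq0$. Every $\epsilon$-approximate solution satisfies
$$\Phi(W)+\mu(k-\|W\|_1)=\mathrm{OPT}-\langle A,W\rangle\le\epsilon.\tag{4}$$

**Lemma 2.** *Assume (3) and $\mathcal E$.*

1. *We have $\mu\le\eta$ and $1+\beta-2k\eta\le\lambda\le1+\beta+k\eta$.*
2. *If $\mu>0$, every optimal solution has $W_{T,T}\ne0$.*
3. *Every $k\eta$-approximate solution satisfies $\|W-vv^\top\|_F^2\le6k\eta/\beta$ and $\mathrm{SSR}(W)^2/k\le2+6d\eta/\beta$.*

*Proof.* Suppose $\mu>0$ and let $W$ be optimal. By (4), $\Phi(W)=0$ and $\|W\|_1=k$. We claim that $W$ has a nonzero off-diagonal entry outside $S\times S$. Otherwise,
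$$k=\|W_{S,S}\|_1+\operatorname{tr}(W_{T,T})\le k\operatorname{tr}(W_{S,S})+\operatorname{tr}(W_{T,T}).$$
This forces $W_{T,T}=0$, and equality throughout $\|W_{S,S}\|_1\le\mathrm{SSR}(W_{S,S})^2\le k$. Hence $W_{S,S}=ss^\top/k$ for a sign vector $s$. For $x\in\mathbb R^S$ near $s$,
$$\Phi(xx^\top)=x^\top(\lambda I-A_{S,S}+\mu ss^\top)x.$$
This function is nonnegative and vanishes at $s$, so its gradient vanishes there. Thus $A_{S,S}s=(\lambda+\mu k)s$, contrary to $\mathcal E$. The claim follows, and it gives part 2 because $W\succeq0$.

Now set all off-diagonal entries of $W$ outside $S\times S$ to zero. The result $W'$ is positive semidefinite, so
$$0\le\Phi(W')-\Phi(W)\le(\eta-\mu)\|W-W'\|_1.$$
Therefore $\mu\le\eta$, which is also true when $\mu=0$.

Every feasible $W$ satisfies $|\langle A,W\rangle-1-\beta v^\top Wv|\le k\eta$, and $vv^\top$ is feasible. Hence $|\mathrm{OPT}-1-\beta|\le k\eta$, which completes part 1. If $W$ is $k\eta$-approximate, the same estimates give
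$$\operatorname{tr}(W_{T,T})\le1-v^\top Wv\le3k\eta/\beta.$$
Part 3 now follows from $\|W-vv^\top\|_F^2\le2(1-v^\top Wv)$ and $\mathrm{SSR}(W)\le\sqrt k+\sqrt{d\operatorname{tr}(W_{T,T})}$. ∎

### 3.2 A sufficient condition for a rank-one optimal solution

The next criterion is deterministic and does not need a candidate support.

**Proposition 3.** *Let $A$ be any symmetric matrix and let $k\ge2$. If $\lambda>\lambda_2(A)$, then (SPCA-SDP) has a unique optimal solution, and it has rank one.*

*Proof.* The positive part of $A-\lambda I$ has rank at most one. So $A-\lambda I=aa^\top-Q^2$ for a vector $a$, possibly zero, and a symmetric matrix $Q$. The inequality $\Phi(xx^\top)\ge0$ reads
$$(a^\top x)^2\le\|Qx\|_2^2+\mu\|x\|_1^2.$$
Give $\mathbb R^d\times\mathbb R^d$ the norm $(\|p\|_2^2+\|q\|_1^2)^{1/2}$. Then $(Qx,\sqrt\mu\,x)\mapsto a^\top x$ is a well-defined functional of norm at most one on a subspace. By the Hahn–Banach theorem, there are $y,z\in\mathbb R^d$ and $\tau\ge0$ such that
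$$a^\top x=y^\top Qx+\tau\sqrt\mu\,z^\top x\ \text{ for all }x,\qquad\|y\|_2^2+\tau^2\le1,\qquad\|z\|_\infty\le1.$$
The Cauchy–Schwarz inequality gives $(a^\top x)^2\le\|Qx\|_2^2+\mu(z^\top x)^2$. Equivalently, $M:=\lambda I-A+\mu zz^\top\succeq0$.

Since $M\succeq\lambda I-A$, it has at least $d-1$ positive eigenvalues. An optimal $W$ satisfies $0\le\langle M,W\rangle\le\Phi(W)=0$, so its range lies in $\ker M$. This kernel has dimension at most one, and $\operatorname{tr}(W)=1$ determines $W$. ∎

### 3.3 The noise block

The lower bounds use two propositions, both proved in Appendix A. The first shows that the noise block of a good solution must correlate with the noise. Put $\kappa:=8k\eta^2/\beta$.

**Proposition 4.** *Assume (3), $\mathcal E$, and*
$$L\eta\sqrt{(1+\beta)/k}+2L\kappa\le\mu/2.\tag{5}$$
*Let $W$ be $\epsilon$-approximate and put $U:=W_{T,T}$. Then*
$$\langle A_{T,T}-I,U\rangle\ge(\beta-2k\eta)\operatorname{tr}(U)+(\mu-\kappa)\|U\|_1-\epsilon.\tag{6}$$
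*If also $v$ has slack $\alpha$, $\kappa\le\alpha\mu/16$ and $\epsilon\le\alpha\mu k/8$, then $\|U\|_1\ge\alpha k/2$.*

The second concerns pure noise.

**Proposition 5.** *Fix $b,\gamma>0$. Let $G$ be an $n\times m$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, where $m\to\infty$ and $m/n\to\gamma$. W.h.p., every nonzero $U\succeq0$ with*
$$\langle G^\top G-I,U\rangle\ge b\Big(\operatorname{tr}(U)+\frac{\|U\|_1}{\sqrt m}\Big)\tag{7}$$
*satisfies $\operatorname{rank}(U)\ge cm$ and $\mathrm{SSR}(U)^2\ge c\sqrt m\,\|U\|_1$.*

*Proof of Theorem 1.* Assumption 1 implies (3). Put $\lambda_+:=(1+\sqrt\gamma)^2$, so that the threshold is $1+\beta=\lambda_+$. By Lemma 2, $\lambda=1+\beta+o(1)$ w.h.p.

**(Part 1)** The compression of $A$ to $v^\perp$ is a standard Wishart matrix. Hence $\lambda_2(A)\le\lambda_++o(1)<\lambda$ w.h.p., and Proposition 3 applies.

**(Parts 2 and 3)** Put $\delta:=(\lambda_+-1-\beta)/3>0$. By the Marchenko–Pastur law [14], w.h.p. $A_{T,T}$ has $r\ge cd$ eigenvalues above $\lambda_+-\delta$. Let $P$ be the projection onto their eigenvectors. Since $\|P\|_1\le d\|P\|_F=d\sqrt r$,
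$$0\le\Phi(P)\le-\delta r+\mu d\sqrt r.$$
Thus $\mu\ge c_1/\sqrt d$ for a constant $c_1>0$. By Assumption 1, both $\eta/\sqrt k$ and $\kappa$ are $o(1/\sqrt d)$. So (5) holds, and $\kappa=o(\mu)$.

In part 2 we have $\epsilon=0$, and $U=W_{T,T}\neq0$ by Lemma 2. In part 3 we take $\epsilon\le\alpha c_1k/(8\sqrt d)$, and Proposition 4 gives $\|U\|_1\ge\alpha k/2$. In both cases $\epsilon\le\mu\|U\|_1/4$, so (6) yields
$$\langle A_{T,T}-I,U\rangle\ge\frac\beta2\operatorname{tr}(U)+\frac\mu2\|U\|_1.$$
Apply Proposition 5 with $m=d-k$ and $b=\min\{\beta/2,c_1/4\}$. The lower bounds follow because $\operatorname{rank}(W)\ge\operatorname{rank}(U)$ and $\mathrm{SSR}(W)\ge\mathrm{SSR}(U)$. The upper bound is part 3 of Lemma 2. ∎

**Remark.** The slack hypothesis cannot be removed from the lower bound on $\mathrm{SSR}$. In the setting of part 2, let $v$ be flat and put $x:=1-v^\top Wv$. The entries of $W$ outside $S\times S$ have total magnitude at most $k-kv^\top Wv=kx$. Optimality gives
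$$\beta x\le\langle E,W-vv^\top\rangle\le\eta\big(k\sqrt{2x}+kx\big),$$
so $x=O(k^2\eta^2)$. By (6), $\operatorname{tr}(U)=O(\eta\|U\|_1)=O(k^3\eta^3)$. Hence $\mathrm{SSR}(W)\le(1+o(1))\sqrt k$ when $k^4\log^3d=o(d)$. For these spikes (2) holds even though the rank is linear.

## 4 Limits of randomized rounding in high dimension

We now let the dimension be much larger than the sample size, and we allow the signal strength to grow. Put $c_*:=1/(512C_0^2)$.

**Assumption 2.** We have $k^2\log^{14}d\le n\le d^{1/3}$ and $1\le\beta\le c_*k/L^2$.

**Theorem 6.** *In Model 1 under Assumption 2, suppose that $v$ has slack $\alpha$. W.h.p., every $\epsilon$-approximate solution $W$ with $\epsilon\le\alpha k/(8\sqrt{n\log d})$ satisfies*
$$\frac{c\,d}{\beta\sqrt n\,\log^{13}d}\le\frac{\mathrm{SSR}(W)^2}{k}\le\frac{C\,d\sqrt{\log d}}{\beta\sqrt n}.$$

The proof is in Appendix B. Since $\mathrm{SSR}(W)^2\le k\operatorname{rank}(W)$ by [9, Proposition 4], the left side also bounds the rank from below. If $n$ is polylogarithmic in $d$, then both the rank and $\mathrm{SSR}^2$ are within a polylogarithmic factor of their maximum value $d$.

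A large $\mathrm{SSR}$ weakens the guarantee in [9]. The next theorem shows that the sampled solutions themselves are poor.

**Theorem 7.** *Fix $a>0$. Let $W$ be as in part 3 of Theorem 1 or as in Theorem 6. Draw at most $d^a$ sets $R$ by the rule (1). W.h.p., for every drawn set $R$ and every $k$-sparse unit vector $z$ supported on $R\cup T$,*
$$z^\top Az\le\begin{cases}1+o(1)&\text{in the setting of Theorem 1},\\ a+2&\text{in the setting of Theorem 6},\end{cases}$$
*whereas the optimal value of (SPCA) is $1+\beta+o(1)$. In the second setting with $\beta=c_*k/L^2$, all these vectors have approximation ratio $\Omega(k)$.*

*Proof.* We work on $\mathcal E$. The optimal value of (SPCA) lies between $v^\top Av$ and $\mathrm{OPT}$, so it is $1+\beta+o(1)$. Since $\sum_{i\in S}\sqrt{W_{ii}}\le\sqrt k$, $A_{ii}\le3$ and $\operatorname{tr}(A)\ge d/2$,
$$q:=\sum_{i\in S}p_i\le\frac{k^{3/2}}{\mathrm{SSR}(W)}+\frac{k^2}{d}.$$
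In the first setting $q\le Ckd^{-1/4}$, and we put $h:=\lceil k/\log d\rceil$, which tends to infinity. In the second setting,
$$k^2\beta\sqrt n\log^{13}d\le n^2/\log^8d=o(d^{2/3}).$$
Hence $q=o(d^{-1/6})$, and we put $h:=\lceil6a\rceil+1$. In either case,
$$\mathbb P(|R\cap S|\ge h)\le(eq/h)^h\le d^{-h/6}=o(d^{-a}).$$
So w.h.p. every drawn set meets $S$ in fewer than $h$ indices. Then
$$z^\top Az\le1+\beta(v^\top z)^2+k\eta\le1+\beta L^2h/k+o(1),$$
which gives both bounds. ∎

**Remark.** When the nonzero entries of $v$ all have order $1/\sqrt k$, the sample size required in [9, Theorem 10] is $O(k^4\log d)$. Both of our assumptions allow $n$ to exceed this by a polynomial factor. So (2) fails on instances covered by that theorem.

**Remark.** The algorithm of [9] pads a sampled set to size $k$, and its guarantees hold for arbitrary padding. Theorem 7 covers any padding from $T$, so the ratio $k$ cannot be improved by more than a constant in that generality. It does not cover padding by the largest diagonal entries of $W$, which is used in the experiments of [9], or the deterministic candidate.

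## A Proofs in Section 3

### A.1 Proof of Proposition 4

In this proof we identify $v$ with its restriction to $S$ where convenient.

**The block $S\times S$.** Let $M:=\lambda I-A_{S,S}+Z_{S,S}\succeq0$. Then
$$M=\beta(I-vv^\top)+\Delta,\qquad\Delta:=(\lambda-1-\beta)I-E_{S,S}+Z_{S,S},$$
and Lemma 2 gives $\|\Delta\|_2\le4k\eta=o(\beta)$. By Weyl's inequality, the smallest eigenvalue of $M$ lies in $[0,4k\eta]$ and all others are at least $\beta/2$. Let $u$ be a unit eigenvector for the smallest eigenvalue, with $u^\top v\ge0$. Then
$$\Phi(W_{S,S})\ge\langle M,W_{S,S}\rangle\ge\frac\beta2\rho^2,\qquad\rho:=\langle I-uu^\top,W_{S,S}\rangle^{1/2}.\tag{8}$$
The eigenvalue equation gives $\|(I-vv^\top)u\|_2\le8k\eta/\beta$. Hence $u^\top v\ge1/2$, and the vector $\tilde u:=u/(u^\top v)$ satisfies $\tilde u^\top v=1$ and $\|\tilde u-v\|_2\le16k\eta/\beta$.

**The block $S\times T$.** Put $w:=A_{T,S}\tilde u$ and $N:=A_{S,T}-vw^\top$. The columns of $N$ are orthogonal to $u$. Each row of $A_{T,S}$ has Euclidean norm at most $\sqrt k\,\eta$. So $\mathcal E$ and (5) give
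$$\|vw^\top\|_\infty\le\frac L{\sqrt k}\Big(\eta\sqrt{1+\beta}+\sqrt k\,\eta\cdot\frac{16k\eta}\beta\Big)\le\frac\mu2.$$
Since $\mu\le\eta$, it follows that $\|N\|_\infty\le2\eta$ and $\|N^\top N\|_\infty\le4k\eta^2$.

Write $W=YY^\top$, and let $Y_S,Y_T$ be the row blocks of $Y$. Then
$$\langle N,W_{S,T}\rangle=\langle NY_T,(I-uu^\top)Y_S\rangle\le\rho\,\langle N^\top N,U\rangle^{1/2}\le2\rho\eta\sqrt{k\|U\|_1}.$$
Therefore
$$\langle A_{S,T},W_{S,T}\rangle\le\frac\mu2\|W_{S,T}\|_1+2\rho\eta\sqrt{k\|U\|_1}.\tag{9}$$

**Combining the blocks.** Use (8) and (9), and then minimize over $\rho$:
$$\begin{aligned}\Phi(W)&=\Phi(W_{S,S})+\Phi(U)+2\mu\|W_{S,T}\|_1-2\langle A_{S,T},W_{S,T}\rangle\\&\ge\Phi(U)+\mu\|W_{S,T}\|_1+\frac\beta2\rho^2-4\rho\eta\sqrt{k\|U\|_1}\\&\ge\Phi(U)+\mu\|W_{S,T}\|_1-\kappa\|U\|_1.\end{aligned}$$
With (4), this gives
$$\Phi(U)+\mu\|W_{S,T}\|_1+\mu(k-\|W\|_1)\le\epsilon+\kappa\|U\|_1.\tag{10}$$
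All three terms on the left are nonnegative. Keeping the first and using $\lambda-1\ge\beta-2k\eta$ proves (6).

Under the additional hypotheses we have $\epsilon\le k\eta$. Lemma 2 then gives
$$\|W_{S,S}\|_1\le\|v\|_1^2+k\|W-vv^\top\|_F\le(1-\alpha)k+o(k).$$
By (10),
$$2\|W_{S,T}\|_1+(k-\|W\|_1)\le2(\epsilon+\kappa k)/\mu\le3\alpha k/8.$$
Hence $\|U\|_1=\|W\|_1-2\|W_{S,T}\|_1-\|W_{S,S}\|_1\ge5\alpha k/8-o(k)\ge\alpha k/2$. ∎

### A.2 Proof of Proposition 5

We first treat matrices with bounded diagonal. For fixed $K\ge1$ and $\delta\in(0,1)$, let
$$\mathcal C:=\{V\in\mathbb R^{m\times m}:V\succeq0,\ V_{ii}\le1\text{ for all }i,\ \|V\|_1\le Km^{3/2},\ \operatorname{rank}(V)\le\delta m\}.$$
Its members satisfy $\|V\|_F^2\le\|V\|_1$, so its Frobenius diameter is at most $2\sqrt K\,m^{3/4}$. Let $N(\rho)$ be the least number of sets of Frobenius diameter at most $\rho$ that cover $\mathcal C$. In the next two lemmas, $C$ does not depend on $\delta$.

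**Lemma 8.** *For large $m$, we have $\int_0^\infty\sqrt{\log N(\rho)}\,d\rho\le C(\delta^{1/6}m^{3/2}+m^{5/4})$.*

*Proof.* The real Grothendieck constant is less than $2$ [17, Section 3.5]. By duality, every $V\in\mathcal C$ can be written as $V=\mathbb E[2st^\top]$ for a random pair of sign vectors $s,t\in\{\pm1\}^m$.

Let $\bar V$ be the average of $q$ independent copies of $2st^\top$. Each entry of $\bar V-V$ averages $q$ independent centered variables bounded by $4$. Hence $\mathbb E\|\bar V-V\|_4^4\le3\cdot4^4m^2/q^2$, and some outcome has $\|\bar V-V\|_4\le6\sqrt{m/q}$.

There are at most $4^{mq}$ possible averages. So $\mathcal C$ splits into at most $4^{mq}$ parts, each of diameter at most $12\sqrt{m/q}$ in $\|\cdot\|_4$. If $\Delta$ is the difference of two matrices in one part, Hölder's inequality gives
$$\|\Delta\|_F^3\le\|\Delta\|_1\|\Delta\|_4^2\le288Km^{5/2}/q.$$
Taking $q=\lceil288Km^{5/2}/\rho^3\rceil$, we obtain
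$$\log N(\rho)\le C\big(m+m^{7/2}/\rho^3\big).\tag{11}$$

At scales below $\rho_0:=\delta^{-1/3}\sqrt m$ we also use the rank. A subset of $\mathcal C$ of diameter at most $\rho_0$ lies in a translate of the set of matrices with rank at most $2\delta m$ and Frobenius norm at most $\rho_0$. By [5, Lemma 3.1], the $m\times m$ matrices of rank at most $r$ and unit Frobenius norm have a $\tau$-net of size $(9/\tau)^{(2m+1)r}$. Discretizing the norm as well, we get
$$\log N(\rho)\le\log N(\rho_0)+C\delta m^2\log(C\rho_0/\rho)\qquad(\rho\le\rho_0).\tag{12}$$
Use (12) below $\rho_0$, and (11) between $\rho_0$ and the diameter. The integral is at most
$$C\big(m^{5/4}+m^{7/4}\rho_0^{-1/2}+\sqrt\delta\,m\rho_0\big).$$
The last two terms both equal $\delta^{1/6}m^{3/2}$. ∎

Put $\Lambda:=2+\sqrt\gamma$, and let $G_J$ denote the columns of $G$ indexed by $J$.

**Lemma 9.** *For all fixed $K\ge1$ and $\zeta>0$ there is $\delta>0$ with the following property for large $m$. Fix $J\subseteq[m]$ and an orthogonal projection $Q$ on $\mathbb R^n$. With probability at least $1-2e^{-m}$, either $\|G_J\|_2>\Lambda$, or*
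$$\Big|\Big\langle G_J^\top QG_J-\frac{\operatorname{tr}(Q)}nI,\ V_{J,J}\Big\rangle\Big|\le\zeta m\qquad\text{for all }V\in\mathcal C.$$

*Proof.* Let $F:=G_J^\top QG_J-(\operatorname{tr}(Q)/n)I$ if $\|G_J\|_2\le\Lambda$, and let $F:=0$ otherwise. Then $\|F\|_2\le\Lambda^2$.

Fix a nonzero symmetric matrix $\Delta$ indexed by $J$, and fix $x>0$. Split the spectral decomposition of $\Delta$ as $\Delta_1+\Delta_2$, where $\Delta_1$ keeps the eigenvalues of magnitude at most $\|\Delta\|_F\sqrt{n/x}$. The magnitudes of the remaining eigenvalues sum to at most $\|\Delta\|_F\sqrt{x/n}$. Hence
$$|\langle F,\Delta_2\rangle|\le\Lambda^2\|\Delta\|_F\sqrt{x/n}.$$

The quantity $\langle G_J^\top QG_J,\Delta_1\rangle$ is a quadratic form in a standard Gaussian vector, with matrix $(\Delta_1\otimes Q)/n$ and mean $\operatorname{tr}(Q)\operatorname{tr}(\Delta_1)/n$. By the Hanson–Wright inequality [17, Theorem 6.2.1], with probability at least $1-2e^{-x}$ it deviates from its mean by at most
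$$C\big(\|\Delta_1\|_F\sqrt{x/n}+\|\Delta_1\|_2\,x/n\big)\le C\|\Delta\|_F\sqrt{x/n}.$$
So $\langle F,\Delta\rangle$ has sub-Gaussian norm at most $C\|\Delta\|_F/\sqrt n$.

Apply the tail form of Dudley's inequality [17, Theorem 8.1.6] to the process $V\mapsto\langle F,V_{J,J}\rangle$, and note that $0\in\mathcal C$. With probability at least $1-2e^{-m}$,
$$\sup_{V\in\mathcal C}|\langle F,V_{J,J}\rangle|\le\frac C{\sqrt n}\Big(\int_0^\infty\sqrt{\log N(\rho)}\,d\rho+\sqrt m\,\operatorname{diam}\mathcal C\Big)\le C\big(\delta^{1/6}m+m^{3/4}\big).$$
A sufficiently small $\delta$ proves the lemma. ∎

Large diagonal entries are handled by the following fact, which we use again in Appendix B.

**Fact 1.** *Let $U\succeq0$ be $m\times m$ and let $\theta\in(0,1)$. Let $H$ index the $\lfloor\theta m\rfloor$ largest diagonal entries, and let $J$ be its complement. Then*
$$\max_{j\in J}U_{jj}\le\frac{\operatorname{tr}(U)}{\theta m},\qquad\operatorname{tr}(U_{J,J})\le\frac{\mathrm{SSR}(U)^2}{\theta m}.$$

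Indeed, for $j\in J$, more than $\theta m$ diagonal entries are at least $U_{jj}$. This gives the first bound and also $\sqrt{U_{jj}}\le\mathrm{SSR}(U)/(\theta m)$. Multiplying the latter by $\sqrt{U_{jj}}$ and summing gives the second.

*Proof of Proposition 5.* For a fixed set $H$ and $s>0$, we have [6]
$$\mathbb P\big(\|G_H\|_2>1+\sqrt{|H|/n}+s\big)\le e^{-ns^2/2}.$$
Hence w.h.p. $\|G\|_2\le\Lambda$. Since $m\le2\gamma n$, a union bound shows that for fixed $\theta\in(0,1)$, w.h.p. all sets $H$ of size $\lfloor\theta m\rfloor$ satisfy
$$\|G_H\|_2\le1+\omega,\qquad\omega:=\sqrt{2\gamma\theta}+\sqrt{8\gamma\theta\log(e/\theta)}.$$
Choose $\theta$ so small that
$$(1+\omega)^2+\theta+2(1+\omega)\sqrt{(2\gamma+1)\theta}\le1+b/2.\tag{13}$$

Take $\delta$ from Lemma 9 with $K:=\max\{1,\Lambda^2/b\}$ and $\zeta:=\theta^2$. For each $H$, let $J:=[m]\setminus H$, and let $\Pi_H$ project onto the column span of $G_H$. This projection is independent of $G_J$. So w.h.p. the estimate of Lemma 9 holds for every $H$ and both $Q\in\{I,\Pi_H\}$, since $4\cdot2^me^{-m}\to0$. We work on the intersection of these events.

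Let $U$ satisfy (7), and scale it so that $\operatorname{tr}(U)=1$. Write $U=YY^\top$. Then (7) gives
$$\|GY\|_F^2\ge1+b,\qquad\|U\|_1\le K\sqrt m.\tag{14}$$
Take $H,J$ from Fact 1, and let $Y_H,Y_J$ be the corresponding row blocks.

**Lower bound on SSR.** By (13) and (14),
$$\sqrt{1+b}\le\|G_HY_H\|_F+\|G_JY_J\|_F\le\sqrt{1+b/2}+\Lambda\sqrt{\operatorname{tr}(U_{J,J})}.$$
So $\operatorname{tr}(U_{J,J})\ge c$. Fact 1 gives $\mathrm{SSR}(U)^2\ge cm$, and (14) then gives $\mathrm{SSR}(U)^2\ge c\sqrt m\,\|U\|_1$.

**Lower bound on the rank.** Suppose $\operatorname{rank}(U)\le\delta m$. Then $\theta m\,U_{J,J}$, padded with zeros, belongs to $\mathcal C$. The two estimates from Lemma 9 give
$$\|G_JY_J\|_F^2\le\operatorname{tr}(U_{J,J})+\theta,\qquad\|\Pi_HG_JY_J\|_F^2\le\frac{|H|}n+\theta\le(2\gamma+1)\theta.$$
Also $\|G_HY_H\|_F^2\le(1+\omega)^2\operatorname{tr}(U_{H,H})$. Therefore
$$\|GY\|_F^2=\|G_HY_H\|_F^2+\|G_JY_J\|_F^2+2\langle G_HY_H,\Pi_HG_JY_J\rangle$$
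is at most the left side of (13). This contradicts (14). ∎

## B Proofs in Section 4

It remains to prove Theorem 6. Assumption 2 implies (3), so the upper bound follows from Lemma 2. For the lower bound, we use the graph of large correlations among the noise features. One such graph bounds $\mu$ from below. A slightly denser one shows that $W_{T,T}$ is spread out.

Put $\ell:=\log d$, $\sigma:=1/\sqrt{n\ell}$ and $m:=|T|=(1-o(1))d$. We repeatedly use $1\le\beta\le k\le\sqrt n/\ell^7$. In particular, $\eta^2=o(\sigma)$ and $\kappa=o(\sigma)$.

### B.1 The graph of large correlations

For $j\in T$, let $g_j$ be the $j$-th column of $X$ scaled to unit length. These vectors are independent and uniform on the unit sphere of $\mathbb R^n$. Put $\xi_{ij}:=g_i^\top g_j$. On $\mathcal E$ we have $|A_{jj}-1|\le\eta$, and therefore
$$|A_{ij}-\xi_{ij}|\le2\eta^2\qquad(i\ne j\text{ in }T).\tag{15}$$

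Let $\xi$ have the law of $\xi_{ij}$ for $i\ne j$. Its density is $f(s)=c_n(1-s^2)^{(n-3)/2}$, with $c_n$ of order $\sqrt n$. The tail $p(t):=\mathbb P(|\xi|\ge t)$ satisfies
$$ce^{-2nt^2}\le p(t)\le2e^{-nt^2/2}\qquad(0\le t\le\eta).$$
The upper bound is the usual spherical cap estimate. The lower bound follows by integrating $f$ over $[t,t+n^{-1/2}]$. In particular, $p(\eta)\le2d^{-8}$.

Define $t_1$ and $t_0$ by
$$d\,p(t_1)=\beta^2n\ell^4,\qquad t_0:=t_1-\sigma.$$
Then $n/d\le p(t_1)\le n^2/d\le d^{-1/3}\le1/n$, and the tail bounds give
$$\eta/(3C_0)\le t_1\le\eta.\tag{16}$$
On $[0,2\eta]$ we have $|(\log f)'|\le4n\eta$, and $n\eta\sigma=C_0$. So $f(s)\le Cf(s+\sigma)$ on $[t_0,\eta]$, which yields $p(t_0)\le p(\eta)+Cp(t_1)\le Cp(t_1)$. Thus, for either $t\in\{t_0,t_1\}$, the numbers $p:=p(t)$ and $D:=dp$ satisfy
$$\beta^2n\ell^4\le D\le C\beta^2n\ell^4,\qquad p\le C/n.\tag{17}$$

Let $\Gamma_t$ be the graph on $T$ that joins $i\ne j$ when $|\xi_{ij}|\ge t$. Let $B_t$ be its signed adjacency matrix, with entry $\operatorname{sign}(\xi_{ij})$ on each edge.

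**Lemma 10.** *For $t\in\{t_0,t_1\}$, the following hold w.h.p.*

1. *All degrees in $\Gamma_t$ lie in $[D/2,2D]$. Any two distinct vertices have at most $6D\eta^2$ common neighbors.*
2. *We have $B_t\succeq-\ell\sqrt D\,I$.*
3. *Every nonempty $R\subseteq T$ induces a subgraph of average degree at most $p|R|+\ell\sqrt D$.*

*Proof.* **Spherical harmonics.** We use the following facts from [2, Chapter 2]. For a bounded function $h$ on $[-1,1]$, let $\mathcal T_h$ be the integral operator with kernel $h(g^\top g')$ on the sphere with its uniform probability measure. It acts on harmonics of degree $r$ as multiplication by $\hat h_r:=\mathbb E[h(\xi)P_r(\xi)]$. Here $P_r$ is the Gegenbauer polynomial normalized by $P_r(1)=1$. If $N_r$ is the dimension of the space of these harmonics, then
$$\mathbb E_g\big[h(g^\top g_i)\,h(g^\top g_j)\big]=\sum_rN_r\hat h_r^2P_r(\xi_{ij}),\qquad\sum_rN_r\hat h_r^2=\mathbb E\,h(\xi)^2.\tag{18}$$
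Laplace's formula states that $P_r(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,\chi)^r$, where $\chi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. It implies
$$|P_r(s)|\le s^2+\frac1{n-1}\qquad(r\ge2).\tag{19}$$
Consequently, if $|h(s)|\le\mathbf 1\{|s|\ge t\}$, then
$$|\hat h_r|\le p\eta^2+p(\eta)+\frac p{n-1}\le3p\eta^2\qquad(r\ge2).\tag{20}$$

**Degrees and common neighbors.** Each degree is binomial with mean $(1-o(1))D$, so Chernoff's inequality gives the degree bounds.

Next take $h(s)=\mathbf 1\{|s|\ge t\}$, for which $\hat h_0=p$ and $\hat h_1=0$. W.h.p. all distinct pairs have $|\xi_{ij}|\le\eta$. Condition on $g_i,g_j$ with this property. By (18) and (19), each other vertex is independently adjacent to both with probability at most
$$p^2+p\Big(\eta^2+\frac1{n-1}\Big)\le3p\eta^2.$$
Since $D\eta^2\ge\ell^5$, Chernoff's inequality and a union bound complete part 1.

**A norm bound.** Suppose that $|h|\le2$, $\mathbb E\,h(\xi)^2\le p$ and $\|\mathcal T_h\|\le3p\eta^2$. Let $M_h$ have entries $h(\xi_{ij})$ off the diagonal and zeros on it. We claim that
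$$\mathbb E\|M_h\|_2\le C\sqrt{D\ell}.\tag{21}$$
We use Rudelson's inequality [16, Theorem 5.48]: for i.i.d. random vectors $z_1,\dots,z_q$ with $q\le d$,
$$\mathbb E\Big\|\sum_iz_i\otimes z_i\Big\|\le2d\,\|\mathbb E\,z_1\otimes z_1\|+C\ell\,\mathbb E\max_i\|z_i\|^2.\tag{22}$$
The bound does not involve the ambient dimension. It therefore extends to separable Hilbert spaces through increasing finite-dimensional projections.

Partition $T$ uniformly at random into two sets $J,J'$. Then $M_h$ is four times the average of its block $(M_h)_{J,J'}$, padded with zeros. So it suffices to bound this block for a fixed partition.

Given $(g_j)_{j\in J'}$, the rows of the block are i.i.d. Their second moment matrix $\Xi$ is the Gram matrix of the functions $h_j:=h(g_j^\top\,\cdot)$ in $L^2$ of the sphere. These functions are i.i.d., with $\|h_j\|^2\le p$ and $\mathbb E\,h_j\otimes h_j=\mathcal T_h^2$. By (22),
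$$\mathbb E\|\Xi\|_2\le C(dp^2\eta^4+\ell p).$$
Given $g_i$, the squared norm of row $i$ is a sum of independent variables in $[0,4]$, with total mean at most $D$. Since $D\ge\ell$, Chernoff's inequality bounds the expected maximum of these squared norms by $CD$. Applying (22) to the rows now gives
$$\mathbb E\|(M_h)_{J,J'}\|_2^2\le C(D^2\eta^4+\ell D)\le C\ell D,$$
because $D\eta^4\le C\beta^2\ell^6/n=o(1)$. This proves (21). By Markov's inequality, $\|M_h\|_2\le\ell\sqrt D-1$ w.h.p.

**Parts 2 and 3.** First take
$$h(s):=\operatorname{sign}(s)\mathbf 1\{|s|\ge t\}-as,\qquad a:=n\,\mathbb E\big[|\xi|\mathbf 1\{|\xi|\ge t\}\big].$$
Here $0\le a\le2n\eta p\le1$. Since $\mathbb E\xi^2=1/n$, the subtraction removes exactly the component of degree one. Thus $\hat h_0=\hat h_1=0$ and $\mathbb Eh(\xi)^2\le p$. The other coefficients obey (20), so the norm bound applies. The Gram matrix $(\xi_{ij})$ is positive semidefinite, and hence
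$$B_t=M_h+a\big((\xi_{ij})-I\big)\succeq-\ell\sqrt D\,I.$$

Next take $h(s):=\mathbf 1\{|s|\ge t\}-p$, to which the norm bound also applies. The adjacency matrix of $\Gamma_t$ is $M_h+p(\mathbf 1\mathbf 1^\top-I)$. Evaluating its quadratic form at the indicator vector of $R$ proves part 3. ∎

### B.2 Proof of Theorem 6

We work on $\mathcal E$ and on the events of Lemma 10 for both thresholds.

**Lower bound on $\mu$.** Put $D_1:=\beta^2n\ell^4$ and $V:=\ell\sqrt{D_1}\,I+B_{t_1}\succeq0$. Then
$$0\le\Phi(V)=\ell\sqrt{D_1}\sum_{j\in T}(\lambda+\mu-A_{jj})-\sum_{(i,j)}(|A_{ij}|-\mu),$$
where the last sum runs over ordered adjacent pairs of $\Gamma_{t_1}$. There are at least $mD_1/2$ such pairs, and each has $|A_{ij}|\ge t_1-2\eta^2$ by (15). Lemma 2 gives $\lambda+\mu-A_{jj}\le2\beta$. It follows that
$$\mu\ge t_1-2\eta^2-\frac{4\beta\ell}{\sqrt{D_1}}=t_1-2\eta^2-\frac4{\ell\sqrt n}=t_1-o(\sigma).\tag{23}$$
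By (16), $\mu\ge\eta/(4C_0)$. The choice of $c_*$ gives $L\eta\sqrt{(1+\beta)/k}\le\eta/(16C_0)$, and $\kappa=o(\mu)$. So (5) holds.

Let $W$ be $\epsilon$-approximate with $\epsilon\le\alpha\sigma k/8$, and put $U:=W_{T,T}$ and $\tau:=\operatorname{tr}(U)$. Since $\sigma\le\mu$, Proposition 4 gives $\|U\|_1\ge\alpha k/2$. In particular, $\tau>0$ and $\epsilon\le\sigma\|U\|_1/4$.

**Passing to the graph.** From now on, $p$ and $D$ refer to $t_0$. Let $F_{ij}:=A_{ij}-t_0\operatorname{sign}(A_{ij})$ on the edges of $\Gamma_{t_0}$, and $F_{ij}:=0$ elsewhere. Then $\|F\|_\infty\le\eta$, and (15) gives
$$\langle A_{T,T}-I,U\rangle\le\eta\tau+(t_0+2\eta^2)\|U\|_1+\langle F,U\rangle.$$
Compare this with (6), using (23) and $t_1-t_0=\sigma$. We obtain
$$\langle F,U\rangle\ge\tfrac12\big(\beta\tau+\sigma\|U\|_1\big).\tag{24}$$

Orient the edges of $\Gamma_{t_0}$ in any way, and let $o_i$ be the out-degree of $i$. Write $U_{ij}=y_i^\top y_j$. The Cauchy–Schwarz inequality and the bound on common neighbors give
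$$\begin{aligned}\langle F,U\rangle=2\sum_jy_j^\top\sum_{i\to j}F_{ij}y_i&\le2\sqrt\tau\,\Big(\sum_j\ \sum_{i\to j,\ i'\to j}F_{ij}F_{i'j}U_{ii'}\Big)^{1/2}\\&\le2\eta\sqrt\tau\,\Big(\sum_io_iU_{ii}+6D\eta^2\|U\|_1\Big)^{1/2}.\end{aligned}$$
Together with (24), this yields
$$\big(\beta\tau+\sigma\|U\|_1\big)^2\le16\eta^2\tau\sum_io_iU_{ii}+96D\eta^4\tau\|U\|_1.$$
By (17), $D\eta^4/(\beta\sigma)\le C\beta\ell^{13/2}/\sqrt n=o(1)$. So the cross term on the left absorbs the last term on the right, and for every orientation
$$\beta^2\tau^2+\sigma^2\|U\|_1^2\le16\eta^2\tau\sum_io_iU_{ii}.\tag{25}$$

**Lower bound on the trace.** Put $\theta:=\beta^2/(64\eta^2D)$, which has order $\ell^{-5}$ by (17). Since $o_i\le2D$, inequality (25) gives $\sigma^2\|U\|_1^2\le\beta^2\tau^2/(2\theta)$. Hence
$$\tau\ge\frac{\sqrt{2\theta}\,\sigma\|U\|_1}{\beta}\ge\frac{ck}{\beta\sqrt n\,\ell^3}.\tag{26}$$

**Lower bound on SSR.** Take $H,J$ from Fact 1 with this $\theta$. By Lemma 10, every nonempty subset of $H$ induces average degree at most $\theta D+\ell\sqrt D\le2\theta D$. Repeatedly remove a vertex of minimum degree from the graph induced on $H$, and orient its remaining edges outward. Orient edges between $J$ and $H$ toward $H$, and edges inside $J$ arbitrarily.

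Then $o_i\le2\theta D$ on $H$ and $o_i\le2D$ on $J$. By (25) and Fact 1,
$$\beta^2\tau\le32\eta^2D\Big(\theta\tau+\frac{\mathrm{SSR}(U)^2}{\theta m}\Big)=\frac{\beta^2}2\Big(\tau+\frac{\mathrm{SSR}(U)^2}{\theta^2m}\Big).$$
Thus $\mathrm{SSR}(U)^2\ge\theta^2m\tau$. With (26), we conclude that
$$\mathrm{SSR}(W)^2\ge\mathrm{SSR}(U)^2\ge\frac{c\,dk}{\beta\sqrt n\,\ell^{13}}.\qquad∎$$
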